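\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Post}{\operatorname{Post}}

\begin{document}

\begin{abstract}
Incrementally stable control systems on bounded state sets are known to admit finite symbolic models when the disturbance is bounded and Lipschitz within each sampling period. These models let the disturbance jump at the sampling times. We study the case in which the Lipschitz bound holds on the whole time axis, the disturbance is not measured, and the controller reads exact samples of the state. For $C^2$ systems that are exponentially incrementally stable on a compact invariant set and satisfy a rank condition and a sensitivity condition, we construct finite models that are sound and complete for control design, with any precision and with unchanged disturbance bounds. The two conditions hold for linear systems, for small disturbances from which the linearized dynamics are controllable, and for systems in a disturbance normal form that are sampled fast enough. We then prove that incremental stability alone is not sufficient: on a $C^1$--open set of contractive planar systems, no finite model is sound and complete below a fixed precision. Finally, for one contractive polynomial system, safety control from a given initial state is undecidable, even with fixed margins in the specification and in the disturbance bounds.
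\end{abstract}

\title[Symbolic models and Lipschitz disturbances]{Symbolic models under Lipschitz disturbances:\\ existence, nonexistence and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite game, on which controllers for logic specifications can be computed \cite{Tab09}. The model is \emph{sound} if its controllers can be transferred to the system, and \emph{complete} if it has a controller whenever the system has one, in both cases up to a given precision. Sound models exist under weak assumptions \cite{ZPMT12,RWR17}. Completeness is usually obtained from incremental stability \cite{Ang02}, through approximate bisimulation \cite{GP07,PGT08} or, when there are disturbances, alternating approximate bisimulation \cite{PT09}. Without stability, one has completeness relative to a more strongly perturbed system \cite{Liu17,Liu19}, and complete pairs of abstractions for monotone systems and lower--closed specifications \cite{SMMGA26}. In these results the disturbance carries no memory from one sampling period to the next.

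Borri, Pola and Di Benedetto \cite{BPD12} made the models of \cite{PT09} computable by assuming that disturbances are bounded and Lipschitz continuous in time. Their aim was a finite model equivalent to any incrementally stable system driven by such signals. The transition system that they approximate, however, selects a new Lipschitz signal in every period, unrelated to the previous one. A signal that is Lipschitz on the whole time axis can be estimated from past samples of the state, and then compensated. The difference does not vanish under refinement: in the scalar example of Section \ref{sec7}, the system can be regulated to within $0.002$, while no bound below $0.63$ is achievable if jumps are allowed. The question behind \cite{BPD12} thus remains: does an incrementally stable system with Lipschitz disturbances have sound and complete finite models?

This is a problem with partial information. Symbolic control with partial information is studied in \cite{MOS20,KZZ20}. In particular, \cite{MOS20} computes sound abstractions for systems with finite input and output sets, and finds an exact finite realization if there is one. Here the issue is whether finite models of arbitrary precision exist at all. Our main contribution is the following answer, for controllers that read exact samples of the state and do not measure the disturbance.

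\bigskip
\textit{Incremental stability is not sufficient. There is an open set of contractive systems with no sound and complete finite model below a fixed precision, and there is a contractive polynomial system for which approximate safety control is undecidable. Finite sound and complete models of every precision do exist if the system is $C^2$, is exponentially incrementally stable on a compact invariant set, and satisfies conditions (A2) and (A3) below.}
\bigskip

Conditions (A2) and (A3) hold for all linear systems. They also hold for small disturbances if the linearized dynamics are controllable from the disturbance, and for disturbances of any size if the system has a normal form and is sampled fast enough. The thresholds on size and sampling time do not depend on the precision. The negative results do not contradict \cite[Theorem 4.2]{BPD12}, which concerns the system with jumps.

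Our finite model is a subset construction \cite{Rei84} that tracks the disturbance values compatible with the samples, as in set--membership control \cite{BR73}. The difficulty is completeness. Every run of the model has to be followed, causally and forever, by an exactly feasible sequence of samples, although the disturbance that explains the run may have to be revised at each step. For this we use an idea of \cite{BPD12}, which is to shrink a disturbance in order to make room for corrections. The negative results rest on a different observation. A disturbance that is to remain unidentified must obey extra constraints, and under those constraints a contractive system can be unstable, or can carry out a computation.

Section \ref{sec2} fixes the definitions and Section \ref{sec3} proves a correction lemma. Section \ref{sec4} constructs the symbolic models. Sections \ref{sec5} and \ref{sec6} prove nonexistence and undecidability. Section \ref{sec7} contains the example and Section \ref{sec8} concludes.

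\section{Preliminary definitions}\label{sec2}

\subsection{Notation}
The symbol $\Vert\cdot\Vert$ stands for the infinity norm of a vector, the supremum norm of a signal, and the induced operator norms. The Euclidean norm is $|\cdot|$. The subscripts $x$ and $d$ on a map denote partial derivatives. If $A$ is convex and contains the origin, then $sA+s'A=(s+s')A\subseteq A$ for $s,s'\geq0$ with $s+s'\leq1$. An $\eta$--net of a compact set $A$ is a finite subset $A_\eta$ together with a map $a\mapsto[a]\in A_\eta$ such that $\Vert a-[a]\Vert\leq\eta$ for all $a\in A$.

\subsection{Control systems and incremental stability}
We consider the control system
\[
\Sigma:\qquad \dot x=f(x,u,d),\qquad x\in X\subset\R^n,\quad u\in U\subset\R^m,\quad d\in D\subset\R^l .
\]
The map $f$ is $C^2$ on $\R^{n+m+l}$. The sets $U$ and $D$ are compact and convex and contain the origin in their interiors. The set $X$ is compact, and is forward invariant for all piecewise continuous inputs with values in $U$ and $D$. The trajectory from $x$ is denoted by $\xi_{xud}$.

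A Lipschitz constant $\kappa>0$ and a sampling time $\tau>0$ are given. Controls are constant on each sampling period. The set $\cD$ of disturbances consists of the $\kappa$--Lipschitz functions $[0,\infty)\to D$, and $\cD_\tau$ consists of the $\kappa$--Lipschitz functions $[0,\tau]\to D$. The set $\cD_\tau$ is convex and compact in $C^0([0,\tau];\R^l)$. We put
\[
Z=X\times U\times\cD_\tau,\qquad \Phi(x,u,d)=\xi_{xud}(\tau),\qquad M=\max_{p\in D}\Vert p\Vert .
\]
By smooth dependence of solutions on their data, $\Phi$ is $C^2$, with bounded first and second derivatives, on a uniform neighborhood of the compact set $Z$. Let $L$ be a Lipschitz constant of $\Phi$ on $Z$, for the maximum of the three norms. The stability assumption that we use is the following.

\begin{itemize}
\item[(A1)] There are $C\geq1$ and $\lambda>0$ such that
\[
\Vert\xi_{xud}(t)-\xi_{x'ud}(t)\Vert\leq Ce^{-\lambda t}\Vert x-x'\Vert
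\]
for all $x,x'\in X$, all $t\geq 0$, and all piecewise continuous $u,d$ with values in $U,D$.
\end{itemize}

We call $\Sigma$ \emph{contractive} if $X$ is convex and the symmetric part of $f_x$ is negative definite on $X\times U\times D$. A contractive system satisfies (A1). Moreover, $|x-x'|^2$ is then a $\delta$--ISS Lyapunov function on $X$ that meets both assumptions of \cite[Theorem 4.2]{BPD12}.

\subsection{Transition systems and approximate equivalence notions}
A \emph{transition system} $T=(Q,A,\Post,H)$ has states $Q$, control labels $A$, nonempty sets of successors $\Post(q,a)\subseteq Q$, and an output map $H:Q\to\R^n$. The disturbance chooses the successor. The system is \emph{finite} if $Q$ and $A$ are finite.

A \emph{controller} is any map from finite runs to control labels. A \emph{specification} is a set $S$ of infinite sequences in $\R^n$. It is \emph{enforceable} from $q$ if some controller makes the output sequence of every run from $q$ belong to $S$. We write $S^\varepsilon$ for the set of sequences that stay within $\varepsilon$ of some element of $S$ at all times.

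The transition system approximated in \cite{BPD12} is $T_\tau(\Sigma)$, with states $X$, labels $U$ and $\Post(x,u)=\Phi(x,u,\cD_\tau)$. To describe $\Sigma$ with disturbances in $\cD$ we use histories as states, as in the external trace system of \cite{MOS20}.

\begin{definition}
A sequence $h=(x_0,u_0,\dots,u_{k-1},x_k)$, with $k\geq0$, $x_j\in X$ and $u_j\in U$, is a \emph{history} if there is $d\in\cD$, called a \emph{witness}, such that
\[
x_{j+1}=\Phi(x_j,u_j,d(j\tau+\cdot)),\qquad 0\leq j<k .
\]
The set of values $d(k\tau)$ of all witnesses is denoted by $K(h)$. The transition system $T^*_\tau(\Sigma)$ has the histories as states, labels $U$ and output $H(h)=x_k$. The successors of $h$ under $u$ are the histories $(h,u,x')$. Points of $X$ are identified with histories of length zero.
\end{definition}

Lipschitz signals with matching end values can be concatenated. Therefore $(h,u,x')$ is a history exactly when the set
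\begin{equation}\label{eq:K}
K(h,u,x')=\{d(\tau): d\in\cD_\tau,\ d(0)\in K(h),\ \Phi(H(h),u,d)=x'\}
\end{equation}
is nonempty. By the Arzel\`a--Ascoli theorem, the histories along an infinite run have a common witness. Thus the runs of $T^*_\tau(\Sigma)$ from points of $X$ are exactly the sampled trajectories of $\Sigma$.

\begin{definition}\label{def:sc}
A transition system $T$, with a map $\imath:X\to Q$, is a \emph{sound and complete model of $\Sigma$ with precision $\varepsilon$} if, for every $x\in X$ and every specification $S$:
\begin{itemize}
\item[(i)] if $S$ is enforceable from $\imath(x)$ in $T$, then $S^\varepsilon$ is enforceable from $x$ in $T^*_\tau(\Sigma)$;
\item[(ii)] if $S$ is enforceable from $x$ in $T^*_\tau(\Sigma)$, then $S^\varepsilon$ is enforceable from $\imath(x)$ in $T$.
\end{itemize}
\end{definition}

\begin{definition}[\cite{PT09,Tab09}]
A relation $\cR\subseteq Q_1\times Q_2$ is an \emph{alternating $\varepsilon$--simulation from $T_1$ to $T_2$} if every $(q_1,q_2)\in\cR$ satisfies $\Vert H_1(q_1)-H_2(q_2)\Vert\leq\varepsilon$ and
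\[
\forall a_1\ \exists a_2\ \forall q_2'\in\Post_2(q_2,a_2)\ \exists q_1'\in\Post_1(q_1,a_1):\quad (q_1',q_2')\in\cR .
\]
\end{definition}

If $(q_1,q_2)\in\cR$ and $S$ is enforceable from $q_1$, then $S^\varepsilon$ is enforceable from $q_2$: the controller of $T_2$ maintains a related controlled run of $T_1$. Hence alternating $\varepsilon$--simulations in both directions that relate $x$ and $\imath(x)$ make $T$ sound and complete. In particular, so does an alternating $\varepsilon$--approximate bisimulation with $T^*_\tau(\Sigma)$. Our positive result provides the two simulations. Our nonexistence result excludes every finite model satisfying Definition \ref{def:sc}.

\section{Correction of disturbance signals}\label{sec3}

We need to move the end point of a trajectory without affecting the neighboring sampling periods. The corrections are therefore taken from the compact convex set
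\[
\cB=\{r\in\cD_\tau: r(0)=r(\tau)=0\}.
\]
We make the following rank assumption.
\begin{itemize}
\item[(A2)] The range of $\Phi_d(x,u,d)$ is the same subspace $E\subseteq\R^n$ at all points of $Z$.
\end{itemize}
Under (A2), integration along a segment gives
\begin{equation}\label{eq:E}
\Phi(x,u,d')-\Phi(x,u,d)\in E\qquad\text{for all } d,d'\in\cD_\tau .
\end{equation}
The next lemma is a constrained form of the open mapping theorem of Graves \cite{Gra50}.

\begin{lemma}\label{lem:corr}
Suppose that (A2) holds. There are $\sigma>0$ and $s_0\in(0,1]$ with the following property. If $0<s\leq s_0$, $(x,u)\in X\times U$, $d\in(1-s)\cD_\tau$, $e\in E$ and $\Vert e\Vert\leq\sigma s$, then
\[
\Phi(x,u,d+r)=\Phi(x,u,d)+e\qquad\text{for some } r\in s\cB .
\]
\end{lemma}

\begin{proof}
We may assume $E\neq\{0\}$. At each point of $Z$ we have $\Phi_dr=\int_0^\tau G(t)r(t)\,dt$ with $G$ continuous. Every Lipschitz function vanishing at $0$ and $\tau$ has a positive multiple in $\cB$. Hence, if $p\in E$ and $\max_{r\in\cB}p^\top\Phi_dr=0$, then $p^\top G\equiv0$, and $p=0$ by (A2). This maximum is therefore positive on $Z\times\{p\in E:|p|=1\}$. It is also continuous there. By compactness and convexity, there is $\sigma>0$ such that $\Phi_d\cB$ contains $\{e\in E:\Vert e\Vert\leq2\sigma\}$ at every point of $Z$.

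Let $c>0$ be a Lipschitz constant of $\Phi_d$ on $Z$, and set $s_0=\min\{1,\sigma/(cM^2)\}$. We omit the arguments $x,u$. Starting from $r_0=0$, we construct $r_i\in(1-2^{-i})s\cB$ such that
\[
e_i:=e+\Phi(d)-\Phi(d+r_i)\qquad\text{satisfies}\qquad \Vert e_i\Vert\leq2^{-i}\sigma s .
\]
Since $e_i\in E$ by (\ref{eq:E}), there is $\delta_i\in2^{-i-1}s\cB$ with $\Phi_d(d)\delta_i=e_i$. For $r_{i+1}=r_i+\delta_i$ we obtain
\[
\Vert e_{i+1}\Vert=\Vert\Phi(d+r_i+\delta_i)-\Phi(d+r_i)-\Phi_d(d)\delta_i\Vert\leq c\,(sM)(2^{-i-1}sM)\leq2^{-i-1}\sigma s .
\]
The sequence $r_i$ converges to the required $r$.
\end{proof}

\section{Sound and complete symbolic models}\label{sec4}

Given $\eta>0$, take $\eta$--nets $X_\eta$, $U_\eta$, $D_\eta$ and $\cD_{\tau,\eta}$ of $X$, $U$, $D$ and $\cD_\tau$. The last one may consist of linear splines with values on a lattice at the nodes, as in \cite[Section 3]{BPD12}. The finite transition system $T_\eta(\Sigma)$ is defined as follows.
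\begin{itemize}
\item Its states are the pairs $(q,K)$ with $q\in X_\eta$ and $\emptyset\neq K\subseteq D_\eta$.
\item Its control labels are the elements of $U_\eta$.
\item The output of $(q,K)$ is $q$, and $\imath(x)=([x],D_\eta)$.
\item Given $(q,K)$, $u$ and $q'\in X_\eta$, let $K'$ be the set of all $p'\in D_\eta$ for which some $p\in K$ and $z\in\cD_{\tau,\eta}$ satisfy
\begin{gather}
\Vert z(0)-p\Vert\leq2\eta,\qquad \Vert z(\tau)-p'\Vert\leq2\eta,\label{eq:ends}\\
\Vert\Phi(q,u,z)-q'\Vert\leq(L+1)\eta .\label{eq:step}
\end{gather}
The successors of $(q,K)$ under $u$ are the resulting pairs $(q',K')$ with $K'\neq\emptyset$.
\end{itemize}
A successor always exists, as one sees by approximating the constant signal $p\in K$.

The last assumption compares two disturbances that produce the same sample. Set
\[
J(x,u,d,v)=\Phi_x(x,u,d)\,v-\Phi_d(x,u,d)\,d,\qquad R=\frac{CM\max_Z\Vert\Phi_d\Vert}{1-e^{-\lambda\tau}} .
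\]
The vector $J$ is the first order change of the next sample when the state is moved along $v$ and the disturbance is shrunk.
\begin{itemize}
\item[(A3)] There is $\beta\in[0,1)$ such that, whenever $(x,u)\in X\times U$, $d,d'\in\cD_\tau$, $\Phi(x,u,d)=\Phi(x,u,d')$ and $\Vert v\Vert\leq R$,
\[
J(x,u,d',v)-J(x,u,d,v)\in\beta\,\Phi_d(x,u,d)\,\cB .
\]
\end{itemize}

\begin{theorem}\label{th:exist}
Suppose that $\Sigma$ satisfies (A1), (A2) and (A3). There are $c_0,\eta_0>0$ such that, for every $\eta\leq\eta_0$, there are alternating $c_0\eta$--simulations from $T_\eta(\Sigma)$ to $T^*_\tau(\Sigma)$ and from $T^*_\tau(\Sigma)$ to $T_\eta(\Sigma)$, both relating $x$ and $\imath(x)$ for all $x\in X$. In particular, $\Sigma$ has a finite sound and complete model of every precision $\varepsilon>0$, with $\varepsilon^{-n}2^{O(\varepsilon^{-l})}$ states as $\varepsilon\to0$.
\end{theorem}

The assumptions do not involve $\varepsilon$. We first verify them for three classes of systems.

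\begin{proposition}\label{prop:cases}
Suppose that $\Sigma$ satisfies (A1). Then (A2) and (A3) hold in each of the following cases.
\begin{itemize}
\item[(a)] The map $f$ is linear. Here $D$, $\kappa$ and $\tau$ are arbitrary.
\item[(b)] The map $\Phi_d(x,u,0)$ is onto $\R^n$ for all $(x,u)\in X\times U$, and $(D,\kappa)$ is replaced by $(\rho D,\rho\kappa)$ with $\rho>0$ small enough.
\item[(c)] The state is $x=(x^1,\dots,x^\nu)$ with $x^i\in\R^l$, the system has the normal form
\[
\dot x^1=x^2,\quad\dots,\quad\dot x^{\nu-1}=x^\nu,\quad\dot x^\nu=F(x,u,d),
\]
the map $F(x,u,\cdot)$ is injective with invertible derivative on $D$ for all $(x,u)\in X\times U$, and $\tau$ is small enough. Here $D$ and $\kappa$ are arbitrary.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x,u,d,d',v$ be as in (A3), and write $\Delta J$ for the difference that appears there.

(a) The map $\Phi$ is linear. So (A2) holds, and $\Delta J=\Phi_d(d-d')=0$.

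(b) For small $\rho$, continuity gives (A2) with $E=\R^n$. By the first part of the proof of Lemma \ref{lem:corr}, the set $\Phi_d(\rho\cB)$ contains a ball around the origin of radius $c\rho$, with $c>0$ independent of $\rho$. Since $R=O(\rho)$, we have $(\Phi_x(x,u,d')-\Phi_x(x,u,d))v=O(\rho^2)$. Moreover,
\[
\Phi_d(x,u,d)d=\Phi(x,u,d)-\Phi(x,u,0)+O(\rho^2),
\]
and likewise for $d'$. Thus $\Delta J=O(\rho^2)$, and (A3) holds with $\beta=1/2$ for small $\rho$.

(c) All estimates are uniform as $\tau\to0$. Since $\Vert\Phi_d\Vert=O(\tau)$, we have $R=O(1)$. Let $\Lambda=\operatorname{diag}(\tau^{-\nu}I,\dots,\tau^{-1}I)$. If a chain of $\nu$ integrators starts at zero and is driven by $g:[0,\tau]\to\R^l$, then $\Lambda$ times its final state is
\[
\mathbf m(g)=\left(\int_0^1\frac{(1-t)^{\nu-i}}{(\nu-i)!}\,g(\tau t)\,dt\right)_{i=1,\dots,\nu},\qquad \Vert \mathbf m(g)\Vert\leq\Vert g\Vert .
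\]
Put $G=F_d(x,u,d(0))$, a matrix with bounded inverse. Matrices of size $l\times l$ act blockwise on $\mathbf m(g)$.

The variational equation gives $\Lambda\Phi_dr=G\,\mathbf m(r)+O(\tau\Vert r\Vert)$. Take $r(t)=\tau\pi(t/\tau)$, where $\pi(t)=t(1-t)p(t)$ and $p$ is an $\R^l$--valued polynomial of degree less than $\nu$. The linear map $p\mapsto\mathbf m(r)/\tau$ does not depend on $\tau$. It is an isomorphism onto $\R^n$, because $\mathbf m(r)=0$ implies $\int_0^1t(1-t)|p(t)|^2dt=0$. Also $r\in\cB$ for $\tau\leq 1$ and all $p$ in a fixed ball. Hence, for small $\tau$, condition (A2) holds with $E=\R^n$, and $\Lambda\Phi_d\cB$ contains a ball around the origin of radius $c\tau$, with $c>0$ fixed. It remains to prove that $\Lambda\Delta J=o(\tau)$.

The last block of the equality $\Phi(x,u,d)=\Phi(x,u,d')$ reads
\[
\tau\big(F(x,u,d'(0))-F(x,u,d(0))\big)=O(\tau^2).
\]
By compactness, the maps $F(x,u,\cdot)$ on $D$ have uniformly Lipschitz inverses. Thus $\Vert d'-d\Vert=O(\tau)$, and the corresponding trajectories satisfy $\Vert\xi'-\xi\Vert=O(\tau^2)$. The full equality now gives
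\[
0=\mathbf m\big(F(\xi',u,d')-F(\xi,u,d)\big)=G\,\mathbf m(d'-d)+O(\tau^2),
\]
so that $\mathbf m(d'-d)=O(\tau^2)$.

Finally, $J(x,u,d,v)=w(\tau)$, where $w$ is the state of the chain of integrators started at $v$ and driven by
\[
\Theta(\xi,w,u,d)=F_x(\xi,u,d)w-F_d(\xi,u,d)d .
\]
The map $\Theta$ is $C^1$. The solution $w'$ associated with $d'$ therefore satisfies $\Vert w'-w\Vert=O(\tau^2)$, and
\[
\Lambda\Delta J=\mathbf m\big(\Theta(\xi',w',u,d')-\Theta(\xi,w,u,d)\big)=\Theta_d(x,v,u,d(0))\,\mathbf m(d'-d)+o(\tau)=o(\tau).
\]
So (A3) holds with $\beta=1/2$ for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
\emph{From the model to the system.} Relate $(q,K)$ to $h$ when $q=[H(h)]$ and $[p]\in K$ for all $p\in K(h)$. This relates $\imath(x)$ to $x$. Given a related pair and $u\in U_\eta$, apply the same $u$ at $h$, and let $h'=(h,u,x')$ be any successor. Every element of $K(h')$ is $d(\tau)$ for some $d$ as in (\ref{eq:K}). The signal $z=[d]$ satisfies (\ref{eq:ends}) and (\ref{eq:step}) with $p=[d(0)]$, $p'=[d(\tau)]$ and $q'=[x']$. Hence $(q,K)$ has a successor $([x'],K')$ related to $h'$, and the relation is an alternating $\eta$--simulation.

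\emph{From the system to the model.} Put $\theta=\eta/\mu$, where the constant $\mu\in(0,1]$ is chosen below and $\eta$ is so small that $\theta\leq1$. For each triple $(q,u,q')$ for which (\ref{eq:step}) has a solution $z\in\cD_{\tau,\eta}$, fix one solution $\bar z(q,u,q')$.

Consider $x_0\in X$, controls $u_0,\dots,u_{k-1}\in U$, and a run $(q_j,K_j)_{0\leq j\leq k}$ of $T_\eta(\Sigma)$ from $\imath(x_0)$ with labels $\bar u_j=[u_j]$. Define
\begin{equation}\label{eq:shadow}
\bar z_j=\bar z(q_j,\bar u_j,q_{j+1}),\qquad x_{j+1}=\Phi(x_j,u_j,(1-\theta)\bar z_j).
\end{equation}
We prove the following two claims. The constants in $O(\cdot)$ do not depend on $\mu$, $\eta$, $k$ or the run.
\begin{itemize}
\item[(I)] $\Vert x_j-q_j\Vert\leq\theta R+O(\eta)$ for all $j\leq k$.
\item[(II)] For a suitable $\mu$ and all small $\eta$, the sequence $h=(x_0,u_0,\dots,x_k)$ is a history.
\end{itemize}
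They imply the theorem. Indeed, relate $h$ to $(q_k,K_k)$ whenever they arise in this way. Answer a control $u_k$ by $[u_k]$. Any successor in the model extends the run, and (\ref{eq:shadow}) extends $h$ without altering $x_0,\dots,x_k$. By (II) the extension is a successor of $h$. By (I) the precision is $(R/\mu+O(1))\eta$.

To prove (I), note that (\ref{eq:step}) gives
\[
\Vert q_{i+1}-\Phi(q_i,u_i,(1-\theta)\bar z_i)\Vert\leq\theta M\max_Z\Vert\Phi_d\Vert+(2L+1)\eta .
\]
For each $i\leq j$, start a trajectory at $q_i$ at time $i\tau$, with the inputs used in (\ref{eq:shadow}). By (A1), the trajectories with indices $i$ and $i+1$ differ at time $j\tau$ by at most $Ce^{-\lambda\tau(j-i-1)}$ times the last bound. The trajectory with index $0$ ends within $C\eta$ of $x_j$. Summation gives (I).

We turn to (II). The signals $\bar z_j$ need not fit together, so we select others. Start from any $p_k\in K_k$ and apply the definition of the transitions backwards. This yields $p_j\in K_j$ and $z_j\in\cD_{\tau,\eta}$ such that
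\begin{equation}\label{eq:pseudo}
\Vert\Phi(q_j,\bar u_j,z_j)-q_{j+1}\Vert\leq(L+1)\eta,\qquad \Vert z_{j+1}(0)-z_j(\tau)\Vert\leq4\eta ,
\end{equation}
for $j<k$ and $j<k-1$, respectively.

Let $\sigma,s_0$ be as in Lemma \ref{lem:corr}, and put $s=\theta(1-\beta)/2$ and $\zeta=\sigma(1-\beta)/4$. By (A3), continuity and compactness, there is $\delta>0$ such that
\begin{equation}\label{eq:near}
\operatorname{dist}\big(J(x,u,d',v)-J(x,u,d,v),\ \beta\Phi_d(x,u,d)\cB\big)\leq\zeta
\end{equation}
whenever $\Vert\Phi(x,u,d)-\Phi(x,u,d')\Vert\leq\delta$ and $\Vert v\Vert\leq R+\delta$. By (I), the vectors $v_j=(x_j-q_j)/\theta$ have norm at most $R+O(\mu)$. For small $\mu$ and $2(L+1)\eta\leq\delta$, we can thus apply (\ref{eq:near}) and find $r_j\in\beta\cB$ with
\begin{equation}\label{eq:rj}
\Vert J(q_j,\bar u_j,\bar z_j,v_j)-J(q_j,\bar u_j,z_j,v_j)-\Phi_d(q_j,\bar u_j,z_j)r_j\Vert\leq\zeta .
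\end{equation}
Define the ramps
\[
\ell_j(t)=(1-\theta)\frac t\tau\big(z_{j+1}(0)-z_j(\tau)\big)\quad(j<k-1),\qquad \ell_{k-1}=0 .
\]
Their amplitudes are at most $4\mu\theta$ and their slopes at most $4\mu\theta/\tau$. Hence $\ell_j\in s\cD_\tau$ for small $\mu$, and
\[
d_j:=(1-\theta)z_j+\theta r_j+\ell_j\ \in\ (1-\theta+\theta\beta+s)\cD_\tau=(1-s)\cD_\tau .
\]
By construction, $d_j(\tau)=d_{j+1}(0)$.

Expand $\Phi$ at $(q_j,\bar u_j,\bar z_j)$ and at $(q_j,\bar u_j,z_j)$. By (\ref{eq:step}) and (\ref{eq:pseudo}),
\begin{align*}
x_{j+1}&=q_{j+1}+\theta J(q_j,\bar u_j,\bar z_j,v_j)+O(\eta+\theta^2),\\
\Phi(x_j,u_j,d_j)&=q_{j+1}+\theta J(q_j,\bar u_j,z_j,v_j)+\theta\Phi_d(q_j,\bar u_j,z_j)r_j+O(\eta+\theta^2).
\end{align*}
The difference $e_j=x_{j+1}-\Phi(x_j,u_j,d_j)$ belongs to $E$ by (\ref{eq:E}) and (\ref{eq:shadow}). By (\ref{eq:rj}), its norm is at most $\theta(\zeta+O(\mu+\theta))$. Fix $\mu$ small, and then take $\eta$ small, so that $\Vert e_j\Vert\leq2\theta\zeta=\sigma s$ and $s\leq s_0$. Lemma \ref{lem:corr} provides $r_j'\in s\cB$ with
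\[
\Phi(x_j,u_j,d_j+r_j')=x_{j+1}.
\]
The signals $d_j+r_j'$ lie in $\cD_\tau$ and have matching end values. Their concatenation, continued by a constant, is a witness of $h$. This proves (II).
\end{proof}

\begin{remark}\label{rem:eff}
The proof is unaffected if the test (\ref{eq:step}) is decided arbitrarily when the distance lies between $(L+1)\eta$ and $(L+2)\eta$. So $T_\eta(\Sigma)$ is obtained from finitely many numerical integrations of finite accuracy. For an $\omega$--regular specification $S$ over finitely many boxes, one then solves the finite game for $S^\varepsilon$, where $\varepsilon\geq c_0\eta$. If the game is won, one obtains a finite memory controller that reads only $[x_k]$ and enforces $S^{2\varepsilon}$. If it is lost, no controller enforces $S$, even with exact samples and unbounded memory.
\end{remark}

\section{Contractive systems without symbolic models}\label{sec5}

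We now show that (A3) cannot be omitted, and that the failure persists under perturbations of the vector field.

\begin{theorem}\label{th:none}
For any $\tau,\kappa>0$ there are boxes $X\subset\R^2$, $U\subset\R$ and $D\subset\R^3$, a number $\varepsilon_0>0$, and a nonempty set of $C^2$ vector fields, open for the $C^1$ norm on $X\times U\times D$, with the following property. Each of the corresponding systems is contractive and satisfies (A2), but has no finite sound and complete model with precision $\varepsilon\leq\varepsilon_0$. This remains true if Definition \ref{def:sc} is restricted to specifications of finite horizon.
\end{theorem}

By rescaling time and the disturbance, it suffices to treat one pair $(\tau,\kappa)$. We take $\tau$ small and $\kappa=\tau^{-2}$. Let
\[
X=[-\tfrac32,\tfrac32]\times[-13,13],\qquad U=[-4,4],\qquad D=[-1,1]^2\times[-9\kappa,9\kappa],
\]
and write $b=d_3/(9\kappa)$. Thus $d_1,d_2$ can change quickly, while $b$ takes values in $[-1,1]$ and is $\frac19$--Lipschitz. In this section, subscripts on vectors denote coordinates.

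Fix smooth functions $\varphi:\R\to[-1,1]$ and $\chi:\R\to[\frac18,1]$ such that
\[
\varphi(b)=\operatorname{sign}b\ \text{ for } |b|\geq\tfrac13,\qquad \chi(b)=\tfrac18\ \text{ for } |b|\leq\tfrac23,\qquad \chi(\pm1)=1 .
\]
Define $g=(g_1,g_2)$ by
\[
g_1=1-\chi(b)(1-d_1),\qquad g_2=\varphi(b)\big(3+x_1-\tfrac12g_1\big)+3d_2+u .
\]
We consider all $f$ whose $C^1$ distance from $-x+g(x,u,d)$ on $X\times U\times D$ is less than $\tau$. Below, the constants in $O(\cdot)$ depend only on $\varphi$ and $\chi$, and $\tau$ is assumed small in terms of them.

We have $|g_1|\leq1$, $1\leq3+x_1-g_1/2\leq5$ and $|g_2|\leq12$, so $X$ is forward invariant. The symmetric part of $f_x$ is at most $(-\frac12+O(\tau))I$, so the system is contractive. The map $g$ is affine in $(d_1,d_2)$, with a coefficient matrix $A(b)$ that has a bounded inverse. On constant variations of $(d_1,d_2)$, the derivative $\Phi_d$ acts as $\tau(A(b(0))+O(\tau))$. Hence (A2) holds with $E=\R^2$.

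For two consecutive samples, put $y(x,x')=x+(x'-x)/\tau$. If $x'=\Phi(x,u,d)$ and $\bar d\in[-1,1]^2$ is the mean of $(d_1,d_2)$ over $[0,\tau]$, then
\begin{equation}\label{eq:y}
y(x,x')=g\big(x,u,(\bar d,d_3(0))\big)+O(\tau).
\end{equation}

The idea of the proof is that the sign of $b$ can stay hidden only while $\dot x_1\geq x_1$ holds approximately. The time for which it can be hidden is then an unbounded function of the initial state on the set where it is finite, and a finite model cannot record this.

Call a history \emph{confined} if all its samples satisfy $x_1\leq\frac14$. Call it \emph{ambiguous} if $K(h)$ contains a point with $b\geq\frac13$ and a point with $b\leq-\frac13$. Let $W_0$ be the set of confined ambiguous histories, and let
\[
W_{k+1}=\{h:\ \text{for every } u\in U \text{ some successor of } h \text{ under } u \text{ lies in } W_k\}.
\]

\begin{lemma}\label{lem:sign}
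The following statements hold.
\begin{itemize}
\item[(i)] Every witness of a confined history of duration at least $7$ satisfies $|b|>\frac13$ throughout that history.
\item[(ii)] If $h\in W_k$ and $k\tau\geq7$, then $h$ is ambiguous and its last sample satisfies $x_1\leq\frac1{16}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $|b|\leq\frac13$ at some time, then $|b|\leq\frac23$ on an interval of length $3$ within the history. On that interval $g_1\geq\frac34$, so $\dot x_1\geq-x_1+\frac34-\tau$. At a sampling time in the last third of the interval we get $x_1\geq\frac34-\tau-\frac94e^{-2}>\frac14$, a contradiction.

(ii) Extend $h$ by $k$ steps to $h'\in W_0$. By (i), the history $h'$ has a witness with $b>\frac13$ throughout and a witness with $b<-\frac13$ throughout. So $h$ is ambiguous. Apply (\ref{eq:y}) to both witnesses at any step $x\to x'$ of $h'$. This gives
\[
x_1-\tfrac12y_1-O(\tau)\ \leq\ y_2-u\ \leq\ -\big(x_1-\tfrac12y_1\big)+O(\tau).
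\]
Hence $y_1\geq2x_1-O(\tau)$, that is, $x_1'\geq x_1+\tau(x_1-O(\tau))$. If $h$ ended with $x_1>\frac1{16}$, each further step would increase $x_1$ by at least $\tau/32$. Then $h'$ would end with $x_1>\frac1{16}+\frac7{32}>\frac14$, which is impossible.
\end{proof}

The next lemma moves a transition while preserving the end values of the disturbance.

\begin{lemma}\label{lem:steer}
Let $(x,u,d)\in Z$, and let $v=g(x,u,(c^*,d_3(0)))$ for some $c^*\in[-\frac{15}{16},\frac{15}{16}]^2$. Let $\theta\in(0,1]$, and let $\hat x\in X$ satisfy $\Vert\hat x-x\Vert\leq\theta\tau^2$. Then there is $\hat d\in\cD_\tau$ with $\hat d(0)=d(0)$, $\hat d(\tau)=d(\tau)$ and
\begin{equation}\label{eq:steer}
\Phi(\hat x,u,\hat d)=(1-\theta)\Phi(x,u,d)+\theta\big(x+\tau(v-x)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $c\in[-1,1]^2$ define a signal $d^c$ as follows. Put $d_3^c=d_3$. For $i=1,2$, let $d_i^c(t)$ be the point nearest to $(1-\theta)d_i(t)+\theta c_i$ in the interval
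\[
\{a\in\R:\ |a-d_i(0)|\leq\kappa t,\ |a-d_i(\tau)|\leq\kappa(\tau-t)\}.
\]
This interval contains $d_i(t)$. So $d_i^c(t)$ lies between $d_i(t)$ and $(1-\theta)d_i(t)+\theta c_i$, and $\Vert d^c-d\Vert\leq2\theta$. As the median of three $\kappa$--Lipschitz functions, $d_i^c$ is $\kappa$--Lipschitz. Thus $d^c\in\cD_\tau$. It has the same end values as $d$, and it depends continuously on $c$.

For $2/\kappa\leq t\leq\tau-2/\kappa$ the interval contains $[-1,1]$. Since $1/\kappa=\tau^2$, the first two coordinates of $\int_0^\tau(d^c-d)\,dt$ equal $\theta\tau(c-\bar d)+O(\theta\tau^2)$. The trajectories $\xi_{\hat xud^c}$ and $\xi_{xud}$ differ by $O(\theta\tau)$, and the derivative of $f$ with respect to $(d_1,d_2)$ is $A(b(0))+O(\tau)$ during the period. Therefore
\[
\Phi(\hat x,u,d^c)-\Phi(x,u,d)=\theta\tau\big(A(b(0))(c-\bar d)+O(\tau)\big).
\]
By (\ref{eq:y}), the right side of (\ref{eq:steer}) minus $\Phi(x,u,d)$ equals $\theta\tau(A(b(0))(c^*-\bar d)+O(\tau))$. Hence equation (\ref{eq:steer}) for $\hat d=d^c$ takes the form $c=c^*+e(c)$, with $e$ continuous and $\Vert e(c)\Vert=O(\tau)\leq\frac1{16}$. It has a solution in $[-1,1]^2$ by Brouwer's theorem.
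\end{proof}

The hypothesis on $v$ is met in the following two cases.
\begin{itemize}
\item[(S1)] If $x_1\leq\frac14$, one can take $v=(\frac78,u)$ \emph{for every} $d$. Here, with $b=b(0)$,
\[
c^*=\Big(1-\frac1{8\chi(b)},\ -\frac{\varphi(b)}3\big(\tfrac{41}{16}+x_1\big)\Big).
\]
\item[(S2)] If $x_1=-\frac12$ and $b(0)=\pm1$, one can take $v=(-\frac12,u)$, with $c^*=(-\frac12,\mp\frac{11}{12})$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{th:none}]
We use two families of specifications on the sequence of samples $x(0),x(\tau),\dots$. With $y^N=y(x(N\tau),x((N+1)\tau))$, they are
\begin{align*}
S_N&:\quad x_1(k\tau)>\tfrac14\text{ for some }k\leq N,\quad\text{or}\quad|y_2^N|\leq\tfrac{29}8,\\
\hat S_N&:\quad x_1(k\tau)>\tfrac18\text{ for some }k\leq N,\quad\text{or}\quad|y_2^N|\leq\tfrac{31}8 .
\end{align*}
For $\varepsilon_0=\tau/16$ we have $(S_N)^{2\varepsilon_0}\subseteq\hat S_N$. Let
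\[
V=\{x\in X: x\in W_N\text{ for infinitely many }N\}.
\]

\emph{Step 1: $V$ is nonempty and different from $X$.} Points with $x_1>\frac14$ are not in $V$. Suppose that a history ends at $x$ with $x_1=-\frac12$, and that $K(h)$ contains points with $b=1$ and $b=-1$. Given $u$, apply Lemma \ref{lem:steer} and (S2) to the two corresponding constant signals, with $\theta=1$ and $\hat x=x$. Both give the same next sample, whose first coordinate is $-\frac12$. So some successor under $u$ has the same properties as $h$. It follows that $(-\frac12,0)\in W_N$ for all $N$.

\emph{Step 2: if $x\notin V$, then $S_N$ is enforceable from $x$ for all large $N$.} Let $N\tau\geq7$ and $x\notin W_N$. By the definition of the sets $W_k$, a controller can ensure that the history $h$ at step $N$ is not in $W_0$. If $h$ is not confined, $S_N$ is satisfied. Otherwise $h$ is not ambiguous. By Lemma \ref{lem:sign}(i), the function $\varphi(b)$ then has one value $\varsigma\in\{-1,1\}$ on all of $K(h)$. Apply $u=-\varsigma(3+x_1(N\tau))\in U$. By (\ref{eq:y}), we get $|y_2^N|\leq\frac72+O(\tau)\leq\frac{29}8$.

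\emph{Step 3: if $x\in V$, $\hat x\in X$ and $\Vert\hat x-x\Vert\leq\tau^{2N+2}$, then $\hat S_N$ is not enforceable from $\hat x$.} Fix a controller. Choose $k$ with $x\in W_k$ and $(k-N)\tau\geq7$. For $j=0,\dots,N$ we construct a history $h_j$ from $x$, and a history $\hat h_j$ from $\hat x$ that follows the controller, such that
\begin{equation}\label{eq:ind}
h_j\in W_{k-j},\qquad K(h_j)\subseteq K(\hat h_j),\qquad \Vert H(\hat h_j)-H(h_j)\Vert\leq\tau^{2(N-j)+2}.
\end{equation}
Take $h_0=x$ and $\hat h_0=\hat x$. Suppose that (\ref{eq:ind}) holds for some $j<N$, and let $u$ be the control chosen at $\hat h_j$. Select $h_{j+1}=(h_j,u,x')\in W_{k-j-1}$. With $\theta=\tau^{2(N-j)}$ and $v=(\frac78,u)$, put
\[
\hat x'=(1-\theta)x'+\theta\big(H(h_j)+\tau(v-H(h_j))\big),\qquad \hat h_{j+1}=(\hat h_j,u,\hat x').
\]
By Lemma \ref{lem:steer} and (S1), for every signal leading from $H(h_j)$ to $x'$ there is a signal with the same end values leading from $H(\hat h_j)$ to $\hat x'$. By (\ref{eq:K}), the sequence $\hat h_{j+1}$ is a history and $K(h_{j+1})\subseteq K(\hat h_{j+1})$. Moreover, $\Vert\hat x'-x'\Vert=O(\theta\tau)\leq\theta$. So (\ref{eq:ind}) holds for $j+1$.

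By Lemma \ref{lem:sign}(ii) and (\ref{eq:ind}), all samples of $\hat h_N$ satisfy $x_1\leq\frac1{16}+\tau^2\leq\frac18$, and $\hat h_N$ is ambiguous. Suppose that the next control is $u\geq0$. Start from a point of $K(\hat h_N)$ with $b\geq\frac13$, keep $d_1$ and $d_3$ constant, and drive $d_2$ to $1$ at rate $\kappa$. By (\ref{eq:y}), we get $y_2^N\geq4-O(\tau)>\frac{31}8$. If $u<0$, use $b\leq-\frac13$ and drive $d_2$ to $-1$, which gives $y_2^N<-\frac{31}8$. In both cases $\hat S_N$ is violated.

\emph{Step 4.} Suppose that $(T,\imath)$ is a finite sound and complete model with precision $\varepsilon\leq\varepsilon_0$. For each of the finitely many states $q\in\imath(X\setminus V)$, choose $x^q\in X\setminus V$ with $\imath(x^q)=q$. By Step 2, there is one $N$ such that $S_N$ is enforceable from every $x^q$. By completeness, $(S_N)^\varepsilon$ is enforceable from each such $q$. By soundness, $\hat S_N$ is enforceable from every point of $X\setminus V$. Step 3 now shows that the distance between $V$ and $X\setminus V$ is at least $\tau^{2N+2}$. Both sets are nonempty by Step 1, and this contradicts the connectedness of $X$.
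\end{proof}

\section{Undecidability of control design}\label{sec6}

One could still hope to solve control problems approximately by other means than a finite model. The next result excludes this in general.

\begin{theorem}\label{th:undec}
Let $\tau=1$ and $\kappa=1/50$. There are rational boxes $X\subset\R^9$, $U\subset\R$ and $D\subset\R^9$, a polynomial map $f$ with rational coefficients, and a union $B\subset X$ of two rational boxes, with the following properties. The system is contractive, and $X$ is forward invariant, even for disturbances in $\frac{11}{10}D$. No algorithm, given a rational point $x_0\in X$ for which one of the following alternatives holds, decides which one holds.
\begin{itemize}
\item[(i)] For every controller, some $d\in\cD$ drives the state from $x_0$ into $B$ at a sampling time.
\item[(ii)] Some controller keeps all samples from $x_0$ at distance at least $\frac18$ from $B$, for every $d\in\frac{11}{10}\cD$.
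\end{itemize}
\end{theorem}

The disturbance will be able to conceal a sign only by simulating a counter machine exactly. We encode counters by powers of two, as in \cite{HKPV98}, and update two copies of a configuration in turn, as in \cite{Bra95}.

\begin{proof}
\emph{The machine.} Fix a deterministic two--counter machine for which halting from a given configuration is undecidable \cite{Min67}. Label its halting instruction by $1$, and its other instructions by distinct rational numbers in $[-1,0]$. Encode the configuration with label $a$ and counters $n_1,n_2$ by the point $(a,2^{-n_1},2^{-n_2})$ of $\Omega=[-\frac74,\frac74]^3$.

The machine defines a partial function $F$ on $\Omega$. An increment of the first counter maps $(a,\alpha,\beta)$ to $(a',\alpha/2,\beta)$. A test with decrement maps it to $(a',\alpha,\beta)$ if $\alpha=1$, and to $(a'',2\alpha,\beta)$ if $|\alpha|\leq\frac78$. The second counter is treated in the same way. Elsewhere, and in particular at the label $1$, the function is undefined.

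The graph of $F$ is the intersection of $\Omega^2$ with a finite union of rational affine subspaces. By multiplying sums of squares we obtain a rational polynomial $P\geq0$ such that, on $\Omega^2$,
\[
P(z,z')=0\quad\Longleftrightarrow\quad z'=z\ \text{ or }\ z'=F(z).
\]
Let $\sim$ be the equivalence relation on $\Omega$ generated by $z\sim F(z)$. The forward orbit of $z$ reaches the label $1$ if and only if that of $F(z)$ does. So, if the machine does not halt from a configuration $z^0$, every $z\sim z^0$ carries a nonhalting label, and hence has first coordinate $z_1\leq0$.

\emph{The system.} The state is $(z,z',s,y,w)$ and the disturbance is $(e,e',e'',b,c)$, where $z,z',e,e'\in\R^3$. Put $U=[-1,1]$ and
\[
X=[-\tfrac74,\tfrac74]^7\times[-1,1]\times[-3,3],\qquad D=[-\tfrac32,\tfrac32]^7\times[-1,1]\times[-\tfrac1{100},\tfrac1{100}].
\]
The dynamics are
\begin{gather*}
\dot z=\frac{e-z}{30},\qquad \dot z'=\frac{e'-z'}{30},\qquad \dot s=\frac{e''-s}{30},\\
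\dot y=-y+\gamma\,b\,\psi,\qquad \dot w=5\big(-w+100\,c\,(b-u)\big),
\end{gather*}
where
\[
\psi=(1-b^2)^2+(1-s)^2|e-z|^2+s^2|e'-z'|^2+s^2(1-s)^2P(z,z')\ \geq0 .
\]
The matrix $f_x$ is a constant negative diagonal matrix plus $O(\gamma)$ on $X\times U\times\frac{11}{10}D$. Choose a rational $\gamma>0$ so small that the system is contractive and $|\gamma b\psi|\leq1$ on this set. Then $X$ is forward invariant. Let
\[
B=\{x\in X:\ z_1=1,\ s=\tfrac12,\ |w|\geq\tfrac78\}.
\]
For a configuration $z^0$ with a nonhalting label, take $x_0=(z^0,z^0,0,0,0)$. We show that (i) holds if the machine halts from $z^0$, and that (ii) holds otherwise.

\emph{The machine halts.} Keep $c=0$, and keep $b$ constant and equal to $1$ or $-1$. One step of the machine is carried out in four stages, in each of which only one of $z,z',s$ moves:
\begin{itemize}
\item with $s=0$, move $z'$ to $F(z)$;
\item move $s$ to $1$;
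\item move $z$ to $z'$;
\item move $s$ back to $0$.
\end{itemize}
After the halting configuration has been reached, move $s$ to $\frac12$ and stop. These motions can be made smooth, contained in $[-1,1]^7$, and as slow as we wish. Then $(e,e',e'')=(z,z',s)+30(\dot z,\dot z',\dot s)$ obeys the bounds defining $\cD$, and $\psi\equiv0$.

Consequently $y\equiv w\equiv0$, and the samples do not depend on the sign of $b$. At a sampling time $k$ after the motion has stopped, the controller applies the same $u_k$ for both signs. For one sign, $|b-u_k|\geq1$. For that sign, raise $c$ to $\frac1{100}$ during $[k,k+\frac12]$ and hold it there. Then $|w(k+1)|\geq1-e^{-5/2}>\frac78$, and the state is in $B$.

\emph{The machine does not halt.} From its samples the controller knows the numbers
\[
I_j=y(j+1)-e^{-1}y(j)=\gamma\int_j^{j+1}e^{t-j-1}\,b(t)\,\psi(t)\,dt .
\]
At time $k$, let it apply $u_k=\frac12\operatorname{sign}I_j$, where $j<k$ is the last index with $I_j\neq0$. If there is no such index, let $u_k=0$. Consider any $d\in\frac{11}{10}\cD$. Then $|b|\leq1.1$, and $b$ is $0.022$--Lipschitz. We use two facts.

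First, if $\psi\equiv0$ on $[0,k]$, with $k\geq1$, and $s(k)\neq1$, then $z_1(k)\leq0$. To see this, assign to each $t\in[0,k]$ the equivalence class of $z(t)$ if $s(t)\neq1$, and that of $z'(t)$ if $s(t)\neq0$. When both rules apply they agree, because $P(z,z')=0$. The class is locally constant in $t$, because $\dot z=0$ where $s\neq1$ and $\dot z'=0$ where $s\neq0$. Hence $z(k)\sim z^0$.

Second, if $\psi\not\equiv0$ on $[0,k]$, then $|b(k)-u_k|\leq0.6$. This is clear if $|b(k)|\leq0.022$. Otherwise, let $[j,j+1]$ be the last period before $k$ on which $\psi\not\equiv0$. If $j=k-1$, then $b$ has the sign of $b(k)$ on this period. If $j<k-1$, then $b$ is constant and equal to $\pm1$ on $[j+1,k]$, and the same conclusion holds. So $I_j$ is the last nonzero term, $u_k=\frac12\operatorname{sign}b(k)$, and the bound follows.

Suppose now that the sample at time $k+1$ is at distance less than $\frac18$ from $B$. The coordinates $z_1$ and $s$ move with speed less than $\frac18$, and $z_1(0)\leq0$. Thus $k\geq1$, $z_1(k)>\frac34$ and $s(k)<\frac34$. By the first fact, $\psi\not\equiv0$ on $[0,k]$. By the second, $|b-u_k|\leq0.622$ on $[k,k+1]$. Therefore
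\[
|w(k+1)|\leq3e^{-5}+1.1\cdot0.622<\tfrac34,
\]
which is a contradiction. So (ii) holds, and an algorithm as in the statement would decide the halting problem.
\end{proof}

The margin in Theorem \ref{th:undec} enlarges the given disturbance class. It differs from the margin in the decidability theorem of \cite{Liu19}, which adds a new perturbation, free of rate constraints, to every state equation.

\section{Control design of a first order system}\label{sec7}

The following example measures what is gained by keeping the Lipschitz bound across sampling times. Let
\[
\dot x=-x+u+d,\qquad X=[-2,2],\qquad U=D=[-1,1],\qquad \tau=1,\qquad\kappa=0.002 .
\]
The values of $\tau$ and $\kappa$ are those of the example in \cite{BPD12}. The samples satisfy
\[
x_{k+1}=e^{-1}x_k+(1-e^{-1})(u_k+m_k),
\]
where $m_k$ is a weighted mean of $d$ over the $k$th period, with weights independent of $k$.

For $d\in\cD$ we have $|m_k-m_{k-1}|\leq0.002$, and $m_{k-1}$ can be computed from $x_{k-1}$, $u_{k-1}$ and $x_k$. The controller $u_k=-m_{k-1}$ achieves $\limsup_k|x_k|\leq0.002$. So the specification ``eventually always $|x_k|\leq0.01$'' is enforceable. By Proposition \ref{prop:cases}(a) and Remark \ref{rem:eff}, for every $\varepsilon>0$ and small enough $\eta$, synthesis on $T_\eta(\Sigma)$ returns a controller that eventually keeps $|x_k|\leq0.01+2\varepsilon$.

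In $T_\tau(\Sigma)$, on the other hand, the disturbance can choose $m_k=\pm1$ at every step. It thereby forces $|x_k|\geq1-e^{-1}>0.63$ for all $k\geq1$. No bound below $0.63-\varepsilon$ is then enforceable on any model that is alternating $\varepsilon$--approximately bisimilar to $T_\tau(\Sigma)$.

\section{Conclusion}\label{sec8}

When an unmeasured disturbance is Lipschitz on the whole time axis, incremental stability guarantees neither finite sound and complete models nor decidability of approximate control design. Under (A1)--(A3), finite sound and complete models exist at every precision.

These results have three limitations. Condition (A3) is sufficient, and we do not claim that it is necessary. Theorem \ref{th:exist} provides two alternating simulations, which suffices for control design, but it does not provide a single bisimulation or an optimal number of states. Finally, the controller in the proof of Theorem \ref{th:undec} relies on exact samples, and neither negative result covers noisy sensors.

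\begin{thebibliography}{SMMGA26}

\bibitem[Ang02]{Ang02} D. Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47, 2002.

\bibitem[BR73]{BR73} D. P. Bertsekas and I. B. Rhodes. Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. \emph{IEEE Trans. Automat. Control}, 18, 1973.

\bibitem[BPD12]{BPD12} A. Borri, G. Pola, and M. D. Di Benedetto. Symbolic models for nonlinear control systems affected by disturbances. arXiv:1201.5614, 2012.

\bibitem[Bra95]{Bra95} M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.}, 138, 1995.

\bibitem[GP07]{GP07} A. Girard and G. J. Pappas. Approximation metrics for discrete and continuous systems. \emph{IEEE Trans. Automat. Control}, 52, 2007.

\bibitem[Gra50]{Gra50} L. M. Graves. Some mapping theorems. \emph{Duke Math. J.}, 17, 1950.

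\bibitem[HKPV98]{HKPV98} T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? \emph{J. Comput. System Sci.}, 57, 1998.

\bibitem[KZZ20]{KZZ20} M. Khaled, K. Zhang, and M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848, 2020.

\bibitem[Liu17]{Liu17} J. Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. In \emph{Hybrid Systems: Computation and Control}, 2017.

\bibitem[Liu19]{Liu19} J. Liu. Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications. arXiv:1903.06368, 2019.

\bibitem[MOS20]{MOS20} R. Majumdar, N. Ozay, and A.-K. Schmuck. On abstraction-based controller design with output feedback. arXiv:2002.02687, 2020.

\bibitem[Min67]{Min67} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

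\bibitem[PGT08]{PGT08} G. Pola, A. Girard, and P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. \emph{Automatica}, 44, 2008.

\bibitem[PT09]{PT09} G. Pola and P. Tabuada. Symbolic models for nonlinear control systems: alternating approximate bisimulations. \emph{SIAM J. Control Optim.}, 48, 2009.

\bibitem[Rei84]{Rei84} J. H. Reif. The complexity of two-player games of incomplete information. \emph{J. Comput. System Sci.}, 29, 1984.

\bibitem[RWR17]{RWR17} G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. \emph{IEEE Trans. Automat. Control}, 62, 2017.

\bibitem[SMMGA26]{SMMGA26} A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak. Complete abstractions of monotone control systems: from model-based to data-driven systems. arXiv:2608.06689, 2026.

\bibitem[Tab09]{Tab09} P. Tabuada. \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.

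\bibitem[ZPMT12]{ZPMT12} M. Zamani, G. Pola, M. Mazo Jr., and P. Tabuada. Symbolic models for nonlinear control systems without stability assumptions. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\end{thebibliography}

\end{document}
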